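# More Particles Can Hurt: An Exponential Lower Bound for Stochastic Particle-Optimization Sampling at Every Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic particle-optimization sampling (SPOS) combines Stein variational gradient descent with a Langevin step. Zhang, Zhang, Carin and Chen suggested that its numerical errors can make additional particles harmful. Their bound for nonconvex targets needs a number of iterations exponential in the number $M$ of particles, and they expected it to be improvable. In continuous time, the convergence rate has since been shown not to depend on $M$. We prove that for the algorithm itself the exponential dependence is real. For every step size and noise level, we construct a smooth dissipative target on $\mathbb R^3$, with arbitrarily small Hessian, on which SPOS with exact gradients and a wide Gaussian kernel has mixing time $e^{\Theta(M)}$. After $T$ iterations, a particle's law gives the two modes nearly correct weights if $M\le c\log T$, and is concentrated on one mode if $M\ge C\log T$. The cause is a phase transition created by the Euler step.

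## 1 Introduction

Stein variational gradient descent (SVGD) [Liu and Wang, 2016] samples by moving $M$ interacting particles. Zhang et al. [2020] added a Langevin step to keep the particles from collapsing onto a local mode, and called the method SPOS. Their error bounds deteriorate with $M$. For convex potentials, the numerical error after $T$ iterations is bounded by a multiple of $M\sqrt T$ (their Theorem 9). For nonconvex potentials, the rate of convergence to stationarity carries a factor $\sigma^{Md}$ with $\sigma<1$ (their Theorem 19). They read these bounds, together with experiments, as evidence that more particles can hurt. They left the true dependence on $M$ open (their Remarks 4 and 6).

Later work points the other way. With vanishing step sizes, the limits of many particles and long time can be exchanged [Priser et al., 2024]. In continuous time, the particles approach any log-Sobolev target at a rate independent of $M$, up to an error that vanishes as $M$ grows [Banerjee and Kim, 2026]. One might therefore expect the exponential factor to be an artifact of the proof.

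**Our contributions.** We show that it is not. *i)* At every fixed step size, there is a target on which SPOS stays collapsed on one mode for $e^{cM}$ iterations. *ii)* The mixing time is always at most $e^{CM}$ under standard assumptions, so the worst case is $e^{\Theta(M)}$. *iii)* In our example, additional particles become harmful at $M=\Theta(\log T)$, and one particle beats many by an arbitrarily large factor in Wasserstein distance. *iv)* As a complement, known entropy arguments remove all growth in $M$ and $T$ if one accepts a target-dependent error of the order of the step size. Section F of the Supplementary Material (SM) compares these results with earlier work.

## 2 Preliminaries

**Notation.** The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, and $F=\nabla U$. The kernel is $K(x)=e^{-|x|^2/\eta^2}$. The step size is $h$, the noise level is $\beta^{-1}$, and $\gamma=h/\beta$. We write $\nu(f)=\int f\,d\nu$. In the main text, the positive constants $c,C$ do not depend on $M$ or $T$. All proofs are in the SM.

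### 2.1 Stochastic particle-optimization sampling

The Stein velocity of a probability measure $\nu$ is
$$v_\nu(x)=-\int\big[K(x-y)F(y)+\nabla K(x-y)\big]\,\nu(dy).$$
Let $\hat\nu_k$ be the empirical measure of $\Theta_k=(\theta_k^{(1)},\dots,\theta_k^{(M)})$. With exact gradients and independent standard Gaussians $\xi_k^{(i)}$, SPOS is
$$\theta_{k+1}^{(i)}=\theta_k^{(i)}-\gamma F(\theta_k^{(i)})+h\,v_{\hat\nu_k}(\theta_k^{(i)})+\sqrt{2\gamma}\,\xi_k^{(i)}.\tag{1}$$
We use the repulsive sign for $\nabla K$, as in equations (4)–(5) of Zhang et al. and in later work. Their displayed update (9) prints the opposite sign, for which $\pi$ is not stationary in the mean-field limit.

The particles start i.i.d. from $\nu_0$, and $\mu_k$ is the law of one particle. The mean-field version of (1) is the map
$$\mathcal T\nu=\mathrm{Law}\big(X-\gamma F(X)+hv_\nu(X)+\sqrt{2\gamma}\,\xi\big),\qquad X\sim\nu .$$

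### 2.2 The continuous-time dynamics

Suppose $U$ is smooth with bounded Hessian, and $\pi$ satisfies the log-Sobolev inequality $\mathrm I(\nu\|\pi)\ge2\alpha\,\mathrm{KL}(\nu\|\pi)$, where $\mathrm I$ is the relative Fisher information. For $\nu_0$ with a smooth positive density, the entropy inequality of Banerjee and Kim [2026] bounds the relative entropy of one particle at time $t$ by
$$e^{-2\alpha t/\beta}\,\mathrm{KL}(\nu_0\|\pi)+C/M.\tag{2}$$
We use (2) only for comparison.

## 3 A Pitfall of SPOS with a Fixed Step Size

**Assumption 1.** $U$ is smooth, $\|\nabla^2U\|\le L$, and $\langle F(x),x\rangle\ge m_0|x|^2-b_0$ for some $m_0,b_0>0$.

These are the Lipschitz and dissipativity conditions from which the factor $\sigma^{Md}$ was derived.

### 3.1 Collapse for an exponentially long time

**Theorem 1.** Fix any $h,\beta,L>0$ and $\epsilon\in(0,1/10]$. For every sufficiently large bandwidth $\eta$, there is a potential $U$ on $\mathbb R^3$ with the following properties. It satisfies Assumption 1 and $F(0)=0$, and $\pi$ satisfies a log-Sobolev inequality. It is invariant under $x\mapsto(-x_1,x_2,-x_3)$ and has a local minimum $a$ with $a_1=-\eta$.

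If $\nu_0=\mathcal N(a,\Sigma_0)$ with $0\preceq\Sigma_0\preceq\nabla^2U(a)^{-1}$, then for all $M$ and $T$,
$$\mathbb P\Big(\hat\nu_k\big(B(a,\epsilon\eta)\big)\ge1-\epsilon\ \text{ for all }k\le T\Big)\ge1-C(T+1)e^{-cM}.\tag{3}$$
Moreover, $\mathcal T$ has at least two fixed points. If the symmetry is dropped, (3) can be achieved together with $\pi(x_1<0)\le\epsilon$.

**Remark 1.** *i)* The initial laws include the point mass at the mode and the Laplace approximation there. *ii)* The Lipschitz constants of $F$, $K$ and $\nabla K$ can all be made arbitrarily small. Hence no step-size rule based on upper bounds for these constants prevents the collapse. *iii)* Rescaling gives a version with the fixed kernel $e^{-|x|^2}$: for every sufficiently small $h$, collapse occurs on some target with $hL\le\epsilon$. *iv)* Both the interaction and the discretization are needed. For independent Langevin chains, $\mu_k$ does not depend on $M$. In continuous time, (2) applies to the same target.

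### 3.2 How the Euler step creates a trap

Suppose the particles occupy a quadratic well with center $a$ and Hessian $H$. The Euler step inflates their covariance from $H^{-1}$ to $\Sigma_*=H^{-1}(I-\gamma H/2)^{-1}$. The Stein velocity responds to this error with the weak, long-range field
$$v_*(x)=S\,\nabla K(x-a),\qquad S=H\Sigma_*-I\approx\gamma H/2.\tag{4}$$
If $H$ is anisotropic, $v_*$ is not a gradient, so it does work around closed loops.

We connect two wells by a helical valley that goes around such a loop many times. The work adds up over the turns and drives escaping particles back to the occupied well. The collapsed state therefore sustains itself. Leaving it requires a fluctuation of the whole empirical measure, which has probability exponentially small in $M$.

## 4 Non-Asymptotic Dependence on the Number of Particles

### 4.1 Upper bounds

The first bound is a version of the nonconvex bound of Zhang et al. that holds for every $\beta$.

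**Theorem 2.** Suppose Assumption 1 holds, $L(h+\gamma)\le1/2$, and $\nu_0$ has a finite second moment. Then (1) has a unique invariant law $\Pi_M$, and
$$\|\mathrm{Law}(\Theta_T)-\Pi_M\|_{\rm TV}\le C\exp(-Te^{-CM}).$$

The second bound does not grow with $M$, but it has an error floor.

**Theorem 3.** Suppose Assumption 1 holds, $\pi$ has log-Sobolev constant $\alpha$, and $\nu_0$ has a finite fourth moment. There are $h_1,C>0$, independent of $(M,T,h)$, such that for $h\le h_1$,
$$\mathrm{KL}(\mu_T\|\pi)\le e^{-\alpha Th/\beta}\,\mathrm{KL}(\nu_0\|\pi)+C\,(M^{-1}+h).$$

**Remark 2.** Since $W_1^2\le2\,\mathrm{KL}/\alpha$, Theorem 3 removes the factor $M\sqrt T$ from the convex bound when gradients are exact. It also shows that the target in Theorem 1 has to depend on $h$.

### 4.2 The overall bounds

Let $\mu_\infty$ be the one-particle marginal of $\Pi_M$. Let $T_{\rm mix}(M)$ be the least $T$ such that $\|\mu_k-\mu_\infty\|_{\rm TV}\le1/4$ for all $k\ge T$.

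**Theorem 4.** For the symmetric example of Theorem 1, the following hold.

*i)* For all large $M$, $\ e^{cM}\le T_{\rm mix}(M)\le e^{CM}$.

*ii)* For all large $T$,
$$\big|\mu_T(x_1<0)-\pi(x_1<0)\big|\ \begin{cases}\le e^{-\sqrt T}&\text{if }M\le c\log T,\\[2pt] \ge\frac12-2\epsilon&\text{if }M\ge C\log T.\end{cases}$$

*iii)* For all large $T$, $W_1(\mu_T,\pi)\le\epsilon\eta$ if $M=1$, and $W_1(\mu_T,\pi)\ge\eta/2$ if $M\ge C\log T$.

**Remark 3.** By *i)*, the factor $\sigma^{Md}$ cannot be replaced by $e^{-o(M)}$, even for the law of one particle. In *ii)* and *iii)*, every particle receives $T$ updates, so the larger system does more work and returns a worse answer. The first case of *ii)* concerns only the mode weights, whose stationary bias vanishes by symmetry.

## 5 Conclusion

At a fixed step size, the worst-case mixing time of SPOS is exponential in the number of particles, although the underlying diffusion approaches the target at a rate free of $M$. The example is a worst-case construction with a very small constant $c$, and we do not claim that it explains the experiments of Zhang et al. It remains open whether the same collapse occurs in dimensions one and two, or with a bandwidth chosen by the median heuristic.

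## References

- Ba, J., Erdogdu, M. A., Ghassemi, M., Sun, S., Suzuki, T., Wu, D., and Zhang, T. (2022). Understanding the variance collapse of SVGD in high dimensions. *ICLR*.
- Banerjee, S., Balasubramanian, K., and Ghosal, P. (2024). Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.
- Banerjee, S. and Kim, D. (2026). Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827.
- Dawson, D. A. (1983). Critical dynamics and fluctuations for a mean-field model of cooperative behavior. *J. Stat. Phys.*, 31.
- Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*.
- Levin, D. A., Luczak, M. J., and Peres, Y. (2010). Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. *Probab. Theory Related Fields*, 146.
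- Liu, Q. and Wang, D. (2016). Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NIPS*.
- Priser, V., Bianchi, P., and Salim, A. (2024). Long-time asymptotics of noisy SVGD outside the population limit. arXiv:2406.11929.
- Roberts, G. O. and Tweedie, R. L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 2.
- Tan, H. Y. and Chen, Y. (2026). Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants. arXiv:2609.03326.
- Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.
- Zhang, J., Zhang, R., Carin, L., and Chen, C. (2020). Stochastic particle-optimization sampling and the non-asymptotic convergence theory. *AISTATS*. arXiv:1809.01293.

# Supplementary Material

## A Density Function of the Example

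If $\Theta_k$ follows (1) with $(U,\eta,h)$, then $\Theta_k/t$ follows (1) with $(U(t\,\cdot),\eta/t,h/t^2)$ and the same $\beta$. Taking $t$ small, we see that it suffices to treat
$$h,\gamma\le10^{-3},\qquad L=4.$$
We fix $h,\beta$ and take $\eta$ large. Until Lemma 8 has been proved, constants do not depend on $\eta$, and $\tilde O$ hides powers of $\log\eta$. Set
$$\rho=\log^2\eta,\quad n=\lceil\rho^4\rceil,\quad w=\rho^5,\quad R=\rho\eta,\quad p=\eta^{-1/2},\quad\omega=\sqrt{1-p^2}.$$
The wells will have radius of order $\rho$. The valley will have width of order $w$ and about $2n$ turns.

**The helix.** Fix a smooth convex body $D\subset\{z_2\ge0\}\subset\mathbb R^2$, symmetric under $z_1\mapsto-z_1$, whose boundary contains $[-2,2]\times\{0\}$. Let $z(t)$ traverse $\partial D$ counterclockwise at unit speed, with $z(0)=0$ and period $P$. Define
$$\Gamma(s)=\big(\eta\,z(\omega s/\eta),\,ps\big),\qquad \ell=\eta(nP+1)/\omega,\qquad a=\Gamma(-\ell),\quad b=\Gamma(\ell).$$
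Thus $a=(-\eta,0,-p\ell)$ and $b=-a$. The curve has unit speed, $|\Gamma''|\le C/\eta$ and $|\Gamma'''|\le C/\eta^2$. Within arclength $\eta$ of $a$, $0$ and $b$, it is straight with direction $\tau_0=(\omega,0,p)$.

We have $|\Gamma(s)-\Gamma(s')|\ge|s-s'|/2$ when $|s-s'|\le c\eta$. Otherwise the third coordinate gives $|\Gamma(s)-\Gamma(s')|\ge c\sqrt\eta$. So if $x$ is within $20w$ of the curve, all candidates for its nearest point lie in a parameter interval of length $O(w)$. On that interval $|x-\Gamma(s)|^2$ is strictly convex. The nearest point $\Gamma(s(x))$ is therefore unique, and
$$x=\Gamma(s)+y,\qquad y\perp\Gamma'(s),\qquad\nabla s=\Gamma'/(1-y\cdot\Gamma'').$$
For $|y|,|\delta|\le w$, the increment $\Delta=s(x+\delta)-s(x)$ solves $(x+\delta-\Gamma(s+\Delta))\cdot\Gamma'(s+\Delta)=0$. Taylor expansion, using $\Gamma'\perp\Gamma''$, gives
$$\Delta=(\delta\cdot\Gamma')\big(1+\Gamma''\cdot(y+\delta)\big)+\tilde O(\eta^{-2}).\tag{5}$$

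**The potential.** Let $\ell'=\ell+5\rho$, and let $r(x)$ be the distance from $x$ to the arc $\Gamma([-\ell',\ell'])$. For $r(x)\le10w$, let $\bar x$ be the nearest point of this arc. Put
$$g_A(u)=\int_0^{|u|}\min\{t,(2A-t)_+\}\,dt,$$
which equals $u^2/2$ for $|u|\le A$ and $A^2$ for $|u|\ge2A$. Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Define
$$V(s)=2\big(g_\rho(s+\ell)-\rho^2\big)+2\big(g_{\rho'}(s-\ell)-\rho'^2\big),$$
$$U_0(x)=g_w(r)+\chi(r/w)V(s)+\tfrac12(|x|-R)_+^2 .$$
We take $\rho'=\rho$ for the symmetric example and $\rho'=2\rho$ for the asymmetric one.

The function $V$ vanishes wherever $\Gamma$ is curved. Hence, for $r\le10w$,
$$F_0(x):=\nabla U_0(x)=j(x)(x-\bar x)+\chi(r/w)V'(s)\Gamma'(s),\tag{6}$$
where $0\le j\le2$, and $j=1$ if $r\le w$. For $r\ge2w$, only the last term of $U_0$ varies.

The Jacobian of $x-\bar x$ has eigenvalues in $[-o(1),1]$, and $\nabla r$ is an eigenvector with eigenvalue 1. So the three terms of $U_0$ have Hessians of norm at most $1$, $2+o(1)$ and $1$ almost everywhere. The third is supported away from the other two. Thus $F_0$ is 4-Lipschitz.

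Let $U$ be the convolution of $U_0$ with a radial mollifier of radius $\eta^{-3}$. Then Assumption 1 holds with $L=4$, and $|F-F_0|\le4\eta^{-3}$. Since $F_0$ is affine near $0$ and $a$, we have $F(0)=0$ and
$$F(x)=H(x-a)\quad\text{for }|x-a|\le\rho/2,\qquad H=I+\tau_0\tau_0^\top .$$
The potential is a bounded perturbation of a strongly convex function, so $\pi$ satisfies a log-Sobolev inequality. If $\rho'=\rho$, it has the stated symmetry, which maps $\Gamma(s)$ to $\Gamma(-s)$. If $\rho'=2\rho$, the wells have depths $2\rho^2$ and $8\rho^2$, so $\pi(x_1<0)\le CR^3e^{-6\rho^2}\to0$.

**The field.** For this $H$, the matrix in (4) is
$$S=s_1I+(s_2-s_1)\tau_0\tau_0^\top,\qquad s_1=\frac\gamma{2-\gamma}<s_2=\frac\gamma{1-\gamma}.$$
Since $|a|=(1+o(1))\eta$, direct estimates on $\nabla K$ give
$$|v_*|\le C/\eta,\qquad\|\nabla v_*\|\le C/\eta^2,\qquad|x|\,|v_*(x)|\le2\gamma.\tag{7}$$
On $\mathcal I=[-\ell-\eta,\ell+\eta]$, define the work done against the field,
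$$\Omega(s)=-\beta\int_{-\ell}^s v_*(\Gamma(t))\cdot\Gamma'(t)\,dt .$$
It satisfies $|\Omega'|\le C/\eta$ and $|\Omega''|\le C/\eta^2$.

**Lemma 5.** There is $\kappa>0$, independent of $\eta$, such that $\Omega(s)=\kappa(s+\ell)/\eta+O(1)$ on $\mathcal I$.

*Proof.* The gradient part $s_1\nabla K$ of $v_*$ contributes $O(1)$. Let $k(z)=e^{-(z_1+1)^2-z_2^2}$. The helix has height $\tilde O(\sqrt\eta)$ over $\mathcal I$, so with $t=\omega s/\eta$,
$$\big(\tau_0\cdot\nabla K(\Gamma(s)-a)\big)\big(\tau_0\cdot\Gamma'(s)\big)=\eta^{-1}\partial_1k(z(t))\,z_1'(t)+\tilde O(\eta^{-2}).$$
The error integrates to $o(1)$ over $\mathcal I$. By Green's theorem, each turn contributes
$$\oint_{\partial D}\partial_1k\,dz_1=-4\iint_D(z_1+1)z_2\,k(z)\,dz=:-J.$$
On a horizontal slice $[-q,q]$ of $D$,
$$\int_{-q}^q(z_1+1)e^{-(z_1+1)^2}dz_1=\tfrac12\big(e^{-(q-1)^2}-e^{-(q+1)^2}\big)>0.$$
Hence $J>0$. An incomplete turn contributes $O(1)$, so the claim holds with $\kappa=\beta(s_2-s_1)J/P$. ∎

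## B A Lyapunov Function for One Particle

This section studies the step
$$x^+=x-\gamma F(x)+hv_*(x)+\mathsf e+\sqrt{2\gamma}\,\xi,\qquad|\mathsf e|\le\eta^{-3/2},\tag{8}$$
where $x$ and $\mathsf e$ are deterministic.

For $s\in\mathcal I$, write $u=s+\ell$ and define
$$Q(s)=\eta^{-5/4}|u|+\rho^2\,\mathrm{Leb}\big([\ell-5\rho,\ell+5\rho]\cap(-\infty,s]\big),$$
$$\phi(s)=\Big|\int_{-\ell}^se^{\Omega(t)-Q(t)}dt\Big|,\qquad\Psi(s)=\min\big\{e^{|u|},\ e^{\rho/2}(1+\phi(s))\big\}.$$
Here $Q\le1$ for $s\le\ell-5\rho$, and $Q\le10\rho^3+1$ throughout. Lemma 5 gives
$$1+\phi\le C\eta\,e^{\Omega}\le e^{Cn},\qquad\phi(s)\ge e^{cn}\ \text{ for }s\ge\ell-5\rho.\tag{9}$$
Since $Q$ increases away from $-\ell$, integration over the last unit interval gives $|\phi'|\le C(1+\phi)$. By (9), the first branch of $\Psi$ attains the minimum only if $|u|\le\rho$. The second attains it only if $|u|\ge\rho/2$.

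Let $\vartheta(t)=\min\{1,t^{-2}\}$. Define $\Phi=\min\{\Phi_1,\Phi_2,\Phi_3\}$, where
$$\Phi_1=\Psi(s)+e^r,\qquad\Phi_2=e^{w/2}\big(2+\vartheta(3w)-\vartheta(r)\big),$$
$$\Phi_3=e^{w/2}\big(2+\eta^{-7}|x|-\eta^{-1}\vartheta(|x|)\big),$$
and $\Phi_1=\Phi_2=+\infty$ when $r>10w$. The three functions handle the valley floor, its wall, and the exterior.

**Lemma 6.**

*i)* $\Phi=\Phi_1$ implies $r\le w$; $\Phi=\Phi_2$ implies $w/3\le r\le4w$; and $\Phi=\Phi_3$ implies $r\ge2w$.

*ii)* $\log\Phi$ is $C$-Lipschitz, $\Phi$ is $Ce^{w/2}$-Lipschitz, and $1\le\Phi(x)\le2e^{|x-a|}$.

*iii)* If $|x-a|\ge\rho/2$, then $\Phi(x)\ge e^{\rho/4}$ and
$$1+|x|\le3Re^{-\rho/8}\sqrt{\Phi(x)}+\eta^8e^{-w/2}\Phi(x).$$

*Proof.* On $\{r\le10w\}$ we have $\Psi\le e^{Cn}$ with $n=o(w)$. There also $e^{w/2}\le\Phi_2\le3e^{w/2}$ and $\Phi_3=e^{w/2}(2+O(1/\eta))$. Comparing the three functions gives *i)*.

In particular $\Phi=\Phi_3$ for $r>4w$, so $\Phi$ is continuous. Each $\log\Phi_i$ has bounded gradient where it is finite, and $\Phi\le3e^{w/2}$ for $r\le10w$. This gives the Lipschitz bounds. For the upper bound on $\Phi$, use $\Phi_1$ if $|x-a|\le w$ and $\Phi_3$ otherwise.

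For *iii)*, the inequality $|x-a|\le|u|+r$ gives $\Phi_1\ge e^{\rho/4}$, while $\Phi_2,\Phi_3\ge e^{w/2}$. In the last display, the first term covers $|x|\le2R$ and the second covers $|x|\ge2R$. ∎

**Lemma 7.** For the step (8),
$$\mathbb E\Phi(x^+)\le(1-\lambda(x))\Phi(x)+C,\qquad\lambda(x)=\begin{cases}\eta^{-7}&\text{if }\Phi(x)\le e^{30\rho^3},\\ e^{-11\rho^3}&\text{otherwise.}\end{cases}$$

*Proof.* Replace $\xi$ by $\xi\mathbf 1_{|\xi|\le w}$. By Lemma 6 *ii)*, this changes the expectation by $o(1)$. The new $\xi$ is rotation invariant, with covariance $(1-O(e^{-cw^2}))I$. Replace $F$ by $F_0$, allowing $|\mathsf e|\le2\eta^{-3/2}$. Then $|x^+-x|\le w/10$ whenever $r(x)\le4w$.

A minimum of functions is everywhere at most each of them. So it suffices to prove the inequality for a function $\Phi_i$, and a branch of $\Psi$, that attains the minimum at $x$.

**Step 1: along the valley.** Suppose $r(x)\le w$. We show that
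$$\mathbb E\Psi(s(x^+))\le\big(1-\eta^{-3}e^{-Q(s)}\big)\Psi(s)+C.\tag{10}$$
On the first branch, $|u|\le\rho$ and $u^+=(1-2\gamma)u+o(1)+\sqrt{2\gamma}\,\xi\cdot\tau_0$. Hence $\mathbb Ee^{|u^+|}\le Ce^{(1-2\gamma)|u|}\le\frac12e^{|u|}+C$.

On the second branch, let $\Delta=s(x^+)-s$ and $f=-F_0(x)\cdot\Gamma'(s)$. By (6), $f=O(w)$, and $f\ne0$ only where $\Gamma''=0$. We also have $hv_*(x)\cdot\Gamma'=-\gamma\Omega'(s)+\tilde O(\eta^{-2})$ and $\mathbb E(\xi\cdot\Gamma')(\xi\cdot\Gamma'')=0$. So (5) gives
$$\mathbb E\Delta=\gamma f-\gamma\Omega'+O(\eta^{-3/2}),\qquad\mathbb E\Delta^2=2\gamma+\gamma^2f^2+\tilde O(\eta^{-1}).$$
The terms $\pm\gamma\Omega'$ cancel in the expansion
$$\mathbb E\int_0^\Delta e^{\Omega(s+t)-\Omega(s)}dt=\mathbb E\Delta+\tfrac12\Omega'\,\mathbb E\Delta^2+\tilde O(\eta^{-2})=\gamma f(1+o(1))+O(\eta^{-3/2}).\tag{11}$$

Suppose first that $u\ge\rho/2$. A jump to $u+\Delta<0$ requires $u\le w$ and $|\xi|\ge c\rho$, and in that range $|\phi'|\asymp1$. We may therefore delete the absolute values in the definitions of $\phi$ and $Q$, at a cost $O(we^{-c\rho^2})\phi'(s)$. Then $Q$ is increasing, so $e^{Q(s)-Q(s+t)}$ is at most 1 for $t>0$ and at least 1 for $t<0$. Consequently,
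$$\frac{\phi(s+\Delta)-\phi(s)}{\phi'(s)}\le\int_0^\Delta e^{\Omega(s+t)-\Omega(s)}dt-\frac12\mathbf 1_{\Delta\le-1}\int_0^1\big(e^{Q(s)-Q(s-t)}-1\big)dt.\tag{12}$$
There are two cases.

- If $f\le0$, then $\mathbb P(\Delta\le-1)\ge c$, and the last integral is at least $\eta^{-5/4}/2$. By (11), the expectation of (12) is at most $-c\eta^{-5/4}$.
- If $f>0$, the particle is in the second well, so $|s-\ell|\le4\rho$ and $f\le4\rho$. Then $\mathbb P(\Delta\le-1)\ge\mathbb P(\sqrt{2\gamma}\,\xi\cdot\tau_0\le-2-4\gamma\rho)\ge e^{-5\gamma\rho^2}$, and the last integral is at least $e^{\rho^2/2}$. The expectation of (12) is at most $-1$.

If $u\le-\rho/2$, then $f\ge0$. The first case applies with the direction reversed, using the event $\Delta\ge1$. In all cases, by (9),
$$\mathbb E\phi(s+\Delta)-\phi(s)\le-c\eta^{-5/4}e^{\Omega-Q}\le-c\eta^{-9/4}e^{-Q}(1+\phi(s)).$$
This proves (10).

**Step 2: across the valley.** Suppose $r(x)\le4w$. The point $\bar x-\gamma\chi V'\Gamma'$ lies on the arc, because $V'$ is supported inside its straight parts. By (6),
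$$r(x^+)\le|q+\sqrt{2\gamma}\,\xi|,\qquad q=(1-\gamma j)(x-\bar x)+O(1/\eta).\tag{13}$$
If $\Phi(x)=\Phi_1(x)$, then $j=1$, so $\mathbb Ee^{r(x^+)}\le Ce^{(1-\gamma)r}\le\frac12e^r+C$. Add this to (10). For $s\le\ell-5\rho$, the resulting rate is at least $\eta^{-7}$. For $s\ge\ell-5\rho$, it is at least $e^{-11\rho^3}$, and there $\Phi(x)\ge e^{cn}>e^{30\rho^3}$. This settles the case $\Phi=\Phi_1$.

**Step 3: the wall.** The Laplacian of $|q|^{-2}$ in $\mathbb R^3$ is $2|q|^{-4}$. Taylor expansion therefore gives
$$\mathbb E\,\vartheta\big(|q+\sqrt{2\gamma}\,\xi|\big)\ge|q|^{-2}+\gamma|q|^{-4}\qquad\text{for }|q|\ge w/4.\tag{14}$$
If $\Phi(x)=\Phi_2(x)$, the vector in (13) satisfies $w/4\le|q|\le r+C/\eta$. Hence $\mathbb E\vartheta(r(x^+))\ge\vartheta(r)+cw^{-4}$. So $\Phi_2$ decreases in expectation by at least $ce^{w/2}w^{-4}\ge\eta^{-7}\Phi_2$.

**Step 4: the exterior.** If $\Phi(x)=\Phi_3(x)$, then $|x|\ge r\ge2w$ and $F_0(x)=(|x|-R)_+x/|x|$. Let $q=\mathbb Ex^+$.

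For $|x|\le2R$, (7) gives $|x|/2\le|q|\le|x|+\gamma/(4|x|)$. By (14),
$$\mathbb E\vartheta(|x^+|)-\vartheta(|x|)\ge\tfrac\gamma3|x|^{-4}\ge\eta^{-5}.$$
Also $\mathbb E|x^+|\le|x|+1$. So $\Phi_3$ decreases in expectation by at least $e^{w/2}(\eta^{-6}-\eta^{-7})\ge\eta^{-7}\Phi_3$.

For $|x|\ge2R$, we have $|x^+|\le(1-\gamma/3)|x|$. So $\Phi_3$ decreases by at least $e^{w/2}\eta^{-7}\gamma|x|/3\ge\eta^{-7}\Phi_3$. ∎

## C Proof of Theorem 1

We show that a collapsed population generates the field $v_*$, and that this field keeps the population collapsed.

Let $\zeta(x)$ be the projection of $x-a$ onto the ball of radius $\rho$. Put $\mathsf m(\nu)=\nu(\zeta)$ and $\Sigma(\nu)=\nu(\zeta\zeta^\top)$. Set
$$\delta_k=\max\{\eta^{-3/4},\,2(1-\gamma)^k\},\qquad k_0=\lceil\gamma^{-1}\log\eta\rceil,$$
so that $\delta_k=\eta^{-3/4}$ for $k\ge k_0$. Let $\mathcal G_k$ be the set of probability measures satisfying:

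- **(G1)** $|\mathsf m(\nu)|\le\eta^{-7/4}$ and $\|\Sigma(\nu)-\Sigma_*\|\le\delta_k$;
- **(G2)** $\nu(\Phi)\le e^{12\rho^3}$ and $\nu(\sqrt\Phi)\le\eta^8$;
- **(G3)** $\nu(\Phi)\le(k+1)\rho$, if $k\le k_0$.

**Lemma 8.** The law $\nu_0$ satisfies the inequalities defining $\mathcal G_0$ with margin $\eta^{-2}$. If $\nu\in\mathcal G_k$, then $\mathcal T\nu$ satisfies those defining $\mathcal G_{k+1}$ with margin $\eta^{-2}$.

*Proof.* We have $\mathsf m(\nu_0)=0$ and $\|\Sigma(\nu_0)-\Sigma_*\|\le3/2$. By Lemma 6 *ii)*, $\nu_0(\Phi)\le C$. This proves the first claim.

Let $\nu\in\mathcal G_k$. By (G2) and Lemma 6 *iii)*,
$$\int_{|x-a|>\rho/2}(1+|x|)\,d\nu\le\eta^{-3}.\tag{15}$$
In the integral defining $v_\nu$, expand $K$ and $\nabla K$ around $y=a$ on the ball $|y-a|\le\rho/2$. Bound the rest by (15) and $|F(y)|\le4|y|$. Uniformly in $x\in\mathbb R^3$,
$$v_\nu(x)=-K(x-a)H\mathsf m+(H\Sigma-I)\nabla K(x-a)+\tilde O(\eta^{-2}).\tag{16}$$
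In particular, $|v_\nu-v_*|\le C\delta_k/\eta$.

*Condition (G1).* For $|x-a|\le\rho/2$, (16) shows that the next position satisfies
$$x^+-a=(I-\gamma H)\zeta(x)-hH\mathsf m+\tilde O(\eta^{-2})+\sqrt{2\gamma}\,\xi .$$
This vector has norm at most $\rho$ except with probability $e^{-c\rho^2}$. Use (15) and the identity $\Sigma_*=(I-\gamma H)\Sigma_*(I-\gamma H)+2\gamma I$ to get
$$\mathsf m(\mathcal T\nu)=(I-(\gamma+h)H)\,\mathsf m+\tilde O(\eta^{-2}),$$
$$\Sigma(\mathcal T\nu)-\Sigma_*=(I-\gamma H)(\Sigma-\Sigma_*)(I-\gamma H)+\tilde O(\eta^{-7/4}).$$
These have norms at most $(1-\gamma/2)\eta^{-7/4}$ and $(1-\gamma/2)\delta_{k+1}$.

*Conditions (G2) and (G3), for $k<k_0$.* Here $|v_\nu-v_*|\le C/\eta$. Apply Lemma 7 with $\mathsf e=0$, and then the Lipschitz bound on $\log\Phi$:
$$\mathcal T\nu(\Phi)\le e^{C/\eta}(\nu(\Phi)+C)\le(k+2)\rho-1.$$
This gives (G3), and (G2) follows by Jensen's inequality.

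*Condition (G2), for $k\ge k_0$.* Now $\mathsf e=h(v_\nu-v_*)(x)$ is allowed in (8). Lemma 7 gives
$$\mathcal T\nu(\Phi)\le(1-e^{-11\rho^3})e^{12\rho^3}+C\le e^{12\rho^3}-1 .$$
Where $\Phi>e^{30\rho^3}$, we have $\sqrt\Phi\le e^{-15\rho^3}\Phi$. So Lemma 7 and Jensen's inequality give, for every $x$,
$$\mathbb E\sqrt{\Phi(x^+)}\le(1-\eta^{-7}/2)\sqrt{\Phi(x)}+e^{-15\rho^3}\Phi(x)+C.$$
Integrating yields $\mathcal T\nu(\sqrt\Phi)\le\eta^8-\eta/2+C$. ∎

**Proof of (3).** Fix a large $\eta$; constants may now depend on it. The sets $\mathcal G_k$ are defined by integrals of finitely many Lipschitz functions $\psi$, namely $\Phi$, $\sqrt\Phi$ and the entries of $\zeta$ and $\zeta\zeta^\top$.

Given $\Theta_k$, the variable $\hat\nu_{k+1}(\psi)$ has mean exactly $\mathcal T\hat\nu_k(\psi)$. It is a $CM^{-1/2}$-Lipschitz function of the Gaussian vector $(\xi_k^{(i)})_{i\le M}$. Gaussian concentration and Lemma 8 give
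$$\mathbb P(\hat\nu_{k+1}\notin\mathcal G_{k+1}\mid\Theta_k)\le Ce^{-cM}\qquad\text{on }\{\hat\nu_k\in\mathcal G_k\}.$$
In the same way, $\mathbb P(\hat\nu_0\notin\mathcal G_0)\le Ce^{-cM}$. A union bound and (15) prove (3), for both values of $\rho'$.

**Fixed points.** For $k>k_0$, the set $\mathcal G_k$ does not depend on $k$. It is nonempty, convex, weakly compact, and mapped into itself by $\mathcal T$. On this set the fields $v_\nu$ are uniformly Lipschitz. For each $x$, the value $v_\nu(x)$ is the integral of a bounded continuous function. Hence $\mathcal T$ is weakly continuous there, and the Schauder–Tychonoff theorem gives a fixed point. In the symmetric example, its image under the symmetry is another fixed point, and the two are distinct by (15). ∎

## D Proof of Theorems 2 and 3

For $X=(x_1,\dots,x_M)$, write $\|X\|_M^2=M^{-1}\sum_i|x_i|^2$ and $\mathbf F=(F(x_i))_i$. Normalize $\min U=1$ and let $\bar U(X)=M^{-1}\sum_iU(x_i)$. Under Assumption 1, the quantities $\bar U$, $1+\|X\|_M^2$ and $1+\|\mathbf F\|_M^2$ are comparable, uniformly in $M$.

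The mean of the step (1) is $-A\mathbf F-hZ$, where $|Z_i|\le1/\eta$ and $A=\gamma I+hM^{-1}(K(x_i-x_j))_{ij}$. Since $K$ is positive definite, $\gamma I\preceq A\preceq(\gamma+h)I$. When $L(h+\gamma)\le1/2$, smoothness gives
$$\begin{aligned}\mathbb E\bar U(X^+)&\le\bar U-\langle\mathbf F,A\mathbf F\rangle_M+L\|A\mathbf F\|_M^2+\tfrac h\eta\|\mathbf F\|_M+Ch\\&\le\bar U-\tfrac\gamma4\|\mathbf F\|_M^2+Ch\ \le\ (1-ch)\bar U+Ch,\end{aligned}\tag{17}$$
with constants independent of $M$ and $h$.

**Proof of Theorem 2.** We use Theorems 1.2 and 1.3 of Hairer and Mattingly [2011]. Suppose a Markov kernel satisfies $\mathcal P\bar U\le q\bar U+B$ with $q<1$. Suppose also that $\mathcal P(X,\cdot)\ge2p_0\,\mathsf n$ on $\{\bar U\le R_0\}$, for a probability measure $\mathsf n$, and that $q+2B/R_0<q_0<1$. Then there is a unique invariant law, and $\mathcal P$ contracts the distance $\int(1+p_0\bar U/B)\,d|\nu-\nu'|$ by the factor
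$$\max\Big\{1-p_0,\ \frac{2+q_0R_0p_0/B}{2+R_0p_0/B}\Big\}.$$

By (17), we can choose $q,B,R_0,q_0$ independently of $M$. On $\{\bar U\le R_0\}$, the transition law is $\mathcal N(Y,2\gamma I)$ with $|Y|^2\le CM$. Its density is at least $2^{-Md/2}e^{-|Y|^2/(2\gamma)}$ times that of $\mathcal N(0,\gamma I)$. So we may take $p_0=e^{-CM}$, and the contraction factor is at most $1-cp_0$. The initial distance to $\Pi_M$ is bounded uniformly in $M$, since $\Pi_M(\bar U)\le B/(1-q)$. ∎

**Proof of Theorem 3.** Assume $\mathrm{KL}(\nu_0\|\pi)<\infty$. Smoothness gives $\mathbb E(\bar U(X^+)-\bar U)^2\le Ch\bar U+Ch^2\bar U^2$. With (17), for small $h$,
$$\mathbb E\bar U(X^+)^2\le(1-ch)\bar U^2+Ch.$$
Hence $\sup_k\mathbb E\|\Theta_k\|_M^4\le C$.

Write the drift as $\mathbf D=-\mathbf F/\beta+\mathbf v$, where $\mathbf v$ collects the Stein velocities. By Cauchy–Schwarz,
$$\|\mathbf D(X)-\mathbf D(Y)\|_M\le C(1+\|X\|_M)\|X-Y\|_M.$$
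Interpolate a step by $X_t=\Theta_k+t\mathbf D(\Theta_k)+\sqrt{2/\beta}\,B_t$ for $0\le t\le h$, with $B_t$ a Brownian motion. Then $\mathbb E|\mathbf D(X_t)-\mathbf D(\Theta_k)|^2\le CMh$.

Let $\mathcal H(t)$ and $\mathcal J(t)$ be the relative entropy and Fisher information of $X_t$ with respect to $\pi^{\otimes M}$. Let $G_t$ be the gradient of the log density ratio, evaluated at $X_t$. For $t>0$ the law of $X_t$ is a Gaussian convolution. Its Fokker–Planck equation gives, as in Vempala and Wibisono [2019],
$$\mathcal H'=-\beta^{-1}\mathcal J+\mathbb E\langle G_t,\mathbf v(X_t)\rangle+\mathbb E\langle G_t,\mathbf D(\Theta_k)-\mathbf D(X_t)\rangle.\tag{18}$$

The function $\mathcal H$ has no upward jump at $t=0$. To see this, condition on $\{|\Theta_k|\le t^{-1/2}\}$, where $X\mapsto X+t\mathbf D(X)$ is injective with Jacobian $1+o(1)$. The complement has probability $O(t)$, and on it $X_t$ has differential entropy at least $-O(\log(1/t))$. Now use that differential entropy is concave and increases under convolution.

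For the middle term of (18), integrate by parts and use the identity of Banerjee et al. [2024]:
$$\sum_i\big(F(x_i)\cdot\mathbf v_i-\operatorname{div}_{x_i}\mathbf v_i\big)=-\frac1M\sum_{i,j}k_\pi(x_i,x_j)+\frac1M\sum_i\Big(\operatorname{tr}\nabla^2U(x_i)+\frac{2d}{\eta^2}\Big).$$
Here $k_\pi(x,y)=K\,F(x)\cdot F(y)+(F(x)-F(y))\cdot\nabla K-\operatorname{tr}\nabla^2K$, with $K$ evaluated at $x-y$, is the positive semidefinite Stein kernel. So the middle term is at most $d(L+2\eta^{-2})$.

The last term of (18) is at most $\mathcal J/(2\beta)+CMh$. The log-Sobolev inequality tensorizes, so $\mathcal H'\le-\alpha\mathcal H/\beta+C(1+Mh)$. Integrate over the $T$ steps and use $M\,\mathrm{KL}(\mu_T\|\pi)\le\mathrm{KL}(\mathrm{Law}(\Theta_T)\|\pi^{\otimes M})$. ∎

## E Proof of Theorem 4

Theorem 2 applies to the example, since $4(h+\gamma)\le1/2$ in the units of Section A. By uniqueness, $\Pi_M$ inherits the symmetry of $U$. It has a density, so $\mu_\infty(x_1<0)=\frac12=\pi(x_1<0)$. Theorem 2 now gives the upper bounds in *i)* and *ii)*.

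By (3), $\mu_T(B(a,\epsilon\eta))\ge1-2\epsilon$ whenever $C(T+1)e^{-cM}\le\epsilon$. This gives the lower bounds in *i)* and *ii)*. Testing against the odd 1-Lipschitz function $\max\{-\eta,\min\{\eta,x_1\}\}$ gives $W_1(\mu_T,\pi)\ge(1-5\epsilon)\eta\ge\eta/2$.

It remains to treat $M=1$, where (1) reads $x^+=x-(\gamma+h)F(x)+\sqrt{2\gamma}\,\xi$. Repeat Section B with these changes:

- the drift coefficient is $\gamma+h$, and $v_*=0$ and $\Omega=0$;
- $Q=\eta^{-5/4}|u|$, so that $|\phi'|\asymp1$ and $\phi=\tilde O(\eta)$;
- $\Psi(s)$ is replaced by $\min\{\Psi(s),\Psi(-s)\}$.

The last minimum selects the nearer well, so by symmetry we may assume $s\le0$. Then only the first case after (12) occurs, and (10) holds with rate $\eta^{-3}$. The estimates in Steps 2–4 are unchanged. Hence $\mathbb E\Phi(x^+)\le(1-\eta^{-7})\Phi(x)+C$ everywhere, and $\mu_\infty(\Phi)\le C\eta^7$.

Let $\mathsf d(x)$ be the distance from $x$ to $\{a,b\}$. As in Lemma 6 *iii)*, $\mathsf d\le\rho/2+\eta^8e^{-\rho/4}\Phi$, so $\mu_\infty(\mathsf d)\le\rho$. Also $\pi(\mathsf d)\le\rho$, because $U\ge\min U+c\rho^2$ where $\mathsf d\ge\rho/2$, and $U$ grows quadratically beyond radius $R$.

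Both laws are symmetric, so each is within $W_1$-distance $\rho$ of $\frac12(\delta_a+\delta_b)$. Theorem 2 and the moment bound (17) give $W_1(\mu_T,\mu_\infty)\to0$. Thus $W_1(\mu_T,\pi)\le3\rho\le\epsilon\eta$ for all large $T$. ∎

## F Comparison with Related Work

The closest works are Zhang et al. [2020], Priser et al. [2024] and Banerjee and Kim [2026]. They prove upper bounds or consistency, and the last two treat vanishing step sizes and continuous time. To our knowledge, Theorems 1 and 4 are the first lower bounds showing that a fixed step size can make SPOS exponentially slower as particles are added. They show that the uniformity in $M$ of the continuous-time rate does not carry over to the mixing time of the algorithm.

The failure differs from two known ones.

- Variance collapse of SVGD [Ba et al., 2022] arises when there are too few particles for the dimension. Here the dimension is three, and the collapse lasts longer as $M$ grows.
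- Euler schemes can diverge at every step size when the drift is superlinear [Roberts and Tweedie, 1996], including in ensemble Langevin samplers [Tan and Chen, 2026]. Here the chain is geometrically ergodic, with second moments bounded uniformly in $M$.

Several ingredients are standard. The covariance $\Sigma_*$ is the usual bias of the unadjusted Langevin algorithm. Multiple mean-field equilibria and the resulting slow mixing are classical [Dawson, 1983; Levin et al., 2010]. Section B uses the scale function of a one-dimensional diffusion and the fact that a minimum of supersolutions is a supersolution. Theorem 2 applies Harris' theorem, and Theorem 3 combines the entropy method of Banerjee et al. [2024] and Banerjee and Kim [2026] with the interpolation of Vempala and Wibisono [2019]. The new ingredient is that the Euler bias generates a non-conservative Stein field, which a suitable target amplifies into a phase transition.
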